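# An adaptive proximal augmented Lagrangian method with optimal rates under unknown growth at a unique solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Augmented Lagrangian Method (ALM) is especially cheap when each iteration needs only one proximal evaluation. For linearly constrained composite convex minimization, Bai, Chen, Dai and Liu proved an $\mathcal O(1/k^2)$ rate for such a method, under a condition that ties its parameters to the strong convexity modulus. This paper runs their iteration in stages and selects the penalty and the stage length by a displacement test. If a saddle point exists, the Lagrangian residual, the objective gap and the constraint violation are $\mathcal O(1/k)$ after $k$ iterations. If, in addition, the solution is unique and the error grows with order $q$ around it, the same method attains $\mathcal O(k^{-q/(q-1)})$ for $q>1$ and a linear rate for $q=1$. It uses neither $q$, nor the growth modulus, nor a bound on the multipliers, and it loses no logarithmic factor. For every $q>1$, the exponent is optimal among linear-span methods. Without uniqueness, a second rule attains $\mathcal O\big(((\ln\ln k)^2/k)^{q/(q-1)}\big)$ under growth of order $q>1$.

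**Keywords:** Augmented Lagrangian method, Indefinite proximal term, Hölderian growth, Parameter-free method, Optimal convergence rate

**Mathematics Subject Classification (2010):** 65Y20, 90C25

## 1 Introduction

Let $\mathbb R^m$ and $\mathbb R^n$ carry the standard inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We study first-order methods for

$$\min_{x\in\mathbb R^m}\ \theta(x):=f(x)+p(x)\qquad\text{s.t. } Ax=b. \tag{1.1}$$

Here $A\in\mathbb R^{n\times m}$ and $b\in\mathbb R^n$. The function $f$ is proper, lower semicontinuous and convex, and $p$ is convex with an $L$-Lipschitz gradient. Throughout, we assume that the Lagrange function $\mathcal L(x,\lambda)=\theta(x)+\langle\lambda,Ax-b\rangle$ has a saddle point $(x^*,\lambda^*)$.

### 1.1 Mathematical notation

We write $\mathbf I$ for the identity matrix, $\|x\|_M^2=x^\top Mx$ for a positive definite $M$, and $\mathbf{prox}_{\tau f}(v)=\arg\min_x\{f(x)+\frac1{2\tau}\|x-v\|^2\}$. The solution set of (1.1) is $X^*$ and the optimal value is $\theta^*$. The error of a point is

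$$\mathrm{Err}(x)=|\theta(x)-\theta^*|+\|Ax-b\|.$$

Problem (1.1) has *growth of order* $q\ge1$ if there are $\mu,\eta>0$ such that

$$\mu\,\mathrm{dist}(x,X^*)^q\le \mathrm{Err}(x)\qquad\text{whenever }\mathrm{Err}(x)\le\eta. \tag{1.2}$$

This condition is local and involves only the primal variable. Strong convexity gives $q=2$. Further cases are listed in Lemma 2.1.

### 1.2 Related work

Proximal versions of the ALM [10] replace its subproblem by one evaluation of $\mathbf{prox}_{\tau f}$. He, Ma and Yuan [8] showed that the proximal term may be indefinite. Methods with iterations of this cost converge at the rate $\mathcal O(1/k)$ in general, and at the rate $\mathcal O(1/k^2)$ when a strong convexity modulus is supplied [7, 17, 19]. Corresponding lower bounds are given in [14]. The faster rates for merely convex problems in [5, 9, 21] rely on subproblems that retain the quadratic penalty. Parameter-free inexact ALMs are studied in [18].

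Recently, Bai, Chen, Dai and Liu [3] proposed the accelerated proximal-indefinite ALM (AP-ALM). After its relaxation step is eliminated, it reads

$$\begin{cases}
\bar x_k=a_ku_k+(1-a_k)x_k,\\[2pt]
u_{k+1}=\mathbf{prox}_{\frac1{\rho\beta_k}f}\Big(u_k-\frac1{\rho\beta_k}\big[\nabla p(\bar x_k)+A^\top\lambda_k+\beta_kA^\top(Au_k-b)\big]\Big),\\[2pt]
x_{k+1}=a_ku_{k+1}+(1-a_k)x_k,\\[2pt]
\lambda_{k+1}=\lambda_k+\omega\beta_k(Au_{k+1}-b).
\end{cases} \tag{1.3}$$

In their notation, $a_k=\alpha/t_k$, $\beta_k=\beta t_k$, $\omega=\gamma\alpha\in(0,2)$ and $\rho=\tau_kr/\beta$, where $\{t_k\}$ is nondecreasing and grows at most linearly. Their main result [3, Theorem 3.2] bounds the Lagrangian residual, the objective gap and the constraint violation by $\mathcal O(1/t_{k-1}^2)$, provided that

$$(t_k^2-t_{k-1}^2)\big(\tau_kr\mathbf I-\beta A^\top A\big)\preceq\mu_ft_{k-1}\mathbf I, \tag{1.4}$$

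where $\mu_f\ge0$ is the convexity modulus of $f$. Testing (1.4) on a nonzero vector of $\ker A$ gives $2\tau_kr(t_k-t_{k-1})\le\mu_f$. So, unless $A$ is injective, $t_k\to\infty$ requires $f$ to be strongly convex, and the parameters must be fitted to $\mu_f$.

Growth conditions such as (1.2) are usually exploited by restarts, an idea that goes back to [13]. When $q$ is known, ADMM with a stagewise increasing penalty reaches the rate $k^{-q/(q-1)}$ up to logarithms [20]. When $q$ is unknown, the searches of Roulet and d'Aspremont [16] and of Renegar and Grimmer [15] cost logarithmic factors.

The closest work is that of Adcock, Colbrook and Neyra-Nesterenko [1], which covers infeasible iterates and also an approximate form of (1.2). Their scheme compares values of a given merit function and searches a grid for the growth constants. For unknown $q$, its rate is that of the next grid point above $q$. This algebraic loss can be traded for a logarithmic one [1, Section 1.5].

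Adaptivity based on computable optimality certificates appears in [11] for smooth composite problems and in [12] for methods that use (sub)gradients of the objective. Restarts from averaged primal-dual iterates are analyzed in [2] under an error bound on both variables.

These results leave the following question. *Can the iteration (1.3) attain the optimal rate for all growth orders at once, with no information on the growth and no logarithmic loss?*

### 1.3 Methodology and contribution

We answer this question affirmatively for problems with a unique solution. Fix an initial pair $(x^0,\lambda^0)$ and parameters

$$\omega\in(0,2],\qquad \rho>\frac{2+\omega}4\|A\|^2,\qquad \beta_0>0,\qquad \beta_0\Big(\rho-\frac{2+\omega}4\|A\|^2\Big)\ge L. \tag{1.5}$$

Then $M:=\frac\rho2\mathbf I-\frac\omega4A^\top A$ is positive definite. The building block is a run of (1.3) with a frozen penalty.

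**Algorithm 1.1** *The stage $S(w,\ell,\beta)$, for $\beta\ge\beta_0$.*

1. Set $u_1=x_1=w$ and $\lambda_1=\lambda^0$.
2. For $k=1,\dots,\ell$, perform (1.3) with $a_k=1/k$ and $\beta_k=\beta$.
3. Return $x^+=x_{\ell+1}$ and $\tilde x=\frac{2}{\ell(\ell+1)}\sum_{k=1}^{\ell}k\,x_{k+1}$.

Given a budget $N=16^s$ with an integer $s\ge1$, put $\varepsilon_j=2^{-j}/(\beta_0N)$. A stage of *level* $j\ge0$ and *length* $\ell\le N$ is $S\big(w,\ell,1/(\ell\varepsilon_j)\big)$. Its penalty is at least $2^j\beta_0$. It is *accepted* if

$$\max\big\{\|x^+-w\|_M,\ \|\tilde x-w\|_M\big\}\le\frac{\ell^2\varepsilon_j}{N}. \tag{1.6}$$

**Algorithm 1.2** *Universal AP-ALM (UAP-ALM) for solving (1.1).*

1. Run a stage of level $0$ and length $N$ from $x^0$. Record $w_0=\tilde x$ with level $0$.
2. Set $j=\ell=1$. Repeat the following as long as the next stage keeps the total length of the stages in this step at most $N$.
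   - Run a stage of level $j$ and length $\ell$ from $w_{j-1}$.
   - If it is accepted, record $w_j=\tilde x$ with level $j$ and increase $j$ by one. Otherwise, double $\ell$.
3. For $i=1,\dots,s$, do the following.
   - Starting from $w_0$, run untested stages of levels $1,\dots,N/4^i$ and length $2^i$, each from the point $\tilde x$ of the preceding one.
   - Continue with one stage of level $N/4^i+1$ and length $8^s$. If it is accepted, record its point $\tilde x$ with that level.

*Output:* a recorded point $x_{\rm out}$ of the highest level.

Step 3 is needed only for the linear rate. It takes at most $\sum_iN/2^i+s8^s\le2N$ iterations, so the whole algorithm takes at most $4N$. Besides the initial pair, it uses only bounds on $\|A\|$ and $L$, and it evaluates no function values.

The contributions are the following.

- **One method for every growth order.** Under (1.2) and uniqueness of the solution, UAP-ALM attains $\mathcal O(k^{-q/(q-1)})$ for $q>1$ and a linear rate for $q=1$ (Theorem 3.1). This covers every problem for which [3, Theorem 3.2] gives a rate. Condition (1.4) is no longer needed, and the rate is faster than $\mathcal O(1/k^2)$ when $q<2$.

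- **No loss from adaptivity.** For $q>1$, the exponent matches a lower bound for linear-span methods that know $q$ and $\mu$ (Theorem 3.2). To our knowledge, this is the first method for (1.1) that does so for all $q>1$ simultaneously without a logarithmic factor. The new ingredient is the test (1.6), whose cost decreases geometrically toward the coarse levels.

- **Nonunique solutions.** Under (1.2) with $q>1$ and an arbitrary solution set, a second rule loses only a factor $(\ln\ln k)^2$ in the iteration count (Theorem 3.3).

Unlike the method of [3], ours is restarted and returns a weighted mean over one stage. We make no claim on the convergence of the multipliers.

## 2 Technical preliminaries

The convexity and smoothness of $p$ give, as in [3, (2.1)],

$$p(x')-p(x)\le\langle\nabla p(\bar x),x'-x\rangle+\frac L2\|x'-\bar x\|^2,\qquad\forall x,x',\bar x\in\mathbb R^m. \tag{2.1}$$

For the analysis only, let $\Lambda=1+2\|\lambda^*\|$ and define the convex function

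$$\Phi(x)=\theta(x)-\theta^*+\Lambda\|Ax-b\|=\max_{\|\lambda\|\le\Lambda}\mathcal L(x,\lambda)-\theta^*.$$

The saddle-point inequality yields $\theta(x)-\theta^*\ge-\|\lambda^*\|\|Ax-b\|$. Hence

$$\mathrm{Err}(x)\le\Phi(x)\le\Lambda\,\mathrm{Err}(x),\qquad 0\le\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)\le\Phi(x). \tag{2.2}$$

A bound on $\Phi$ therefore bounds all three quantities in [3, Theorem 3.2].

Let $d(x)=\min_{z\in X^*}\|x-z\|_M$. Since $M\preceq\frac\rho2\mathbf I$, condition (1.2) implies

$$d(x)\le\kappa\,\Phi(x)^{1/q}\quad\text{whenever }\Phi(x)\le\eta,\qquad\text{where }\kappa=\sqrt{\rho/2}\,\mu^{-1/q}. \tag{2.3}$$

The next lemma collects standard sufficient conditions for growth.

**Lemma 2.1** *Condition (1.2) holds in each of the following cases.*

*(i) $\theta$ is strongly convex, with $q=2$.*

*(ii) $A$ is injective, with $q=1$.*

*(iii) $f$ is real-valued, $X^*$ is bounded, and $\theta(x)-\theta^*\ge\mu'\,\mathrm{dist}(x,X^*)^q$ for some $\mu'>0$ and all feasible $x$ near $X^*$, with the same $q\ge1$.*

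*(iv) $\theta$ is real-valued and semialgebraic and $X^*$ is bounded, with some $q\ge1$.*

**Proof.** In case (i), $\mathcal L(\cdot,\lambda^*)$ is strongly convex with minimizer $x^*$, and (2.2) applies. Case (ii) follows from $Ax-b=A(x-x^*)$.

In the remaining cases, $\Phi$ is continuous and convex, and its set of minimizers $X^*$ is bounded. Its sublevel sets are thus compact and shrink to $X^*$.

For (iii), take $x$ with small error and let $x'$ be its projection onto the feasible set. Since $\theta$ is locally Lipschitz, both $\|x-x'\|$ and $\theta(x')-\theta^*$ are $\mathcal O(\mathrm{Err}(x))$. Thus $\mathrm{dist}(x,X^*)=\mathcal O(\mathrm{Err}(x)^{1/q})$.

For (iv), we use the Łojasiewicz inequality [4, Corollary 2.6.7]: if $g$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set and $h$ vanishes wherever $g$ does, then $|h|^q\le c|g|$ for some $q\ge1$ and $c>0$. Apply it to $g=\Phi$ and $h=\mathrm{dist}(\cdot,X^*)$ on $\{\Phi\le1\}$. ■

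## 3 Main results

We first estimate a single stage. We then show that recorded points are accurate and that acceptance is cheap. The following constants are used throughout:

$$B=\frac{(\|\lambda^0\|+\Lambda)^2}{2\omega},\qquad D=d(x^0)+\frac{2\sqrt B}{\beta_0},\qquad K=2\beta_0^2d(x^0)^2+2B+4.$$

### 3.1 Energy sequence and its property

For a stage $S(w,\ell,\beta)$, a solution $z\in X^*$ and any $\lambda\in\mathbb R^n$, define

$$\mathbf E_k=(k-1)\big[\mathcal L(x_k,\lambda)-\theta^*\big]+\beta\|u_k-z\|_M^2+\frac1{2\omega\beta}\|\lambda_k-\lambda\|^2 .$$

Terms with the factor $k-1$ are read as zero when $k=1$. The following lemma adapts the energy arguments of [3, 8]. The constant $(2+\omega)/4$ is that of [8].

**Lemma 3.1** *Under (1.5), we have $\mathbf E_{k+1}\le\mathbf E_k$ for $k=1,\dots,\ell$.*

**Proof.** Put $\Delta=u_{k+1}-u_k$, $y_k=\lambda_k-\lambda$ and $r_k=Au_k-b=A(u_k-z)$. The optimality condition of the proximal step is

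$$g:=-\rho\beta\Delta-\nabla p(\bar x_k)-A^\top(\lambda_k+\beta r_k)\in\partial f(u_{k+1}).$$

We have $kx_{k+1}-(k-1)x_k=u_{k+1}$ and $x_{k+1}-\bar x_k=\Delta/k$. The convexity of $f$ and (2.1) therefore give

$$\begin{aligned}
kf(x_{k+1})-(k-1)f(x_k)-f(z)&\le\langle g,u_{k+1}-z\rangle,\\
kp(x_{k+1})-(k-1)p(x_k)-p(z)&\le\langle\nabla p(\bar x_k),u_{k+1}-z\rangle+\frac L{2k}\|\Delta\|^2 .
\end{aligned}$$

Adding these inequalities and the term $\langle\lambda,r_{k+1}\rangle$, we obtain

$$\begin{aligned}
&k\big[\mathcal L(x_{k+1},\lambda)-\theta^*\big]-(k-1)\big[\mathcal L(x_k,\lambda)-\theta^*\big]\\
&\qquad\le-\rho\beta\langle\Delta,u_{k+1}-z\rangle-\langle y_k,r_{k+1}\rangle-\beta\langle r_k,r_{k+1}\rangle+\frac L2\|\Delta\|^2 .
\end{aligned} \tag{3.1}$$

Since $y_{k+1}=y_k+\omega\beta r_{k+1}$ and $r_{k+1}-r_k=A\Delta$, the following identities hold:

$$\begin{aligned}
-2\langle\Delta,u_{k+1}-z\rangle&=\|u_k-z\|^2-\|u_{k+1}-z\|^2-\|\Delta\|^2,\\
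-\langle y_k,r_{k+1}\rangle&=\frac{\|y_k\|^2-\|y_{k+1}\|^2}{2\omega\beta}+\frac{\omega\beta}2\|r_{k+1}\|^2,\\
\frac\omega2\|r_{k+1}\|^2-\langle r_k,r_{k+1}\rangle&=\frac\omega4\big(\|r_{k+1}\|^2-\|r_k\|^2\big)+\frac{2+\omega}8\|A\Delta\|^2-\frac{2-\omega}8\|r_k+r_{k+1}\|^2 .
\end{aligned}$$

Substituting them into (3.1) yields

$$\mathbf E_{k+1}-\mathbf E_k\le-\frac12\Big[\beta\Big(\rho-\frac{2+\omega}4\|A\|^2\Big)-L\Big]\|\Delta\|^2 .$$

The right-hand side is nonpositive by (1.5) and $\beta\ge\beta_0$. ■

**Corollary 3.1** *Let $z\in X^*$ satisfy $\|w-z\|_M=d(w)$. The outputs of $S(w,\ell,\beta)$ obey*

$$\max\{\|x^+-z\|_M,\|\tilde x-z\|_M\}\le d(w)+\frac{\sqrt B}\beta, \tag{3.2}$$

$$\max\{\Phi(x^+),\Phi(\tilde x)\}\le\frac2\ell\Big(\beta\,d(w)^2+\frac B\beta\Big), \tag{3.3}$$

$$\Phi(\tilde x)\le\frac{4\beta}\ell\,\|x^+-w\|_M\,d(w)+\frac{2B}{\beta\ell}. \tag{3.4}$$

**Proof.** In $\mathbf E_{k+1}\le\mathbf E_1$, drop the term $\|\lambda_{k+1}-\lambda\|^2$ and maximize over $\|\lambda\|\le\Lambda$. This gives

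$$k\,\Phi(x_{k+1})+\beta\|u_{k+1}-z\|_M^2\le\beta\,d(w)^2+\frac B\beta,\qquad k=1,\dots,\ell. \tag{3.5}$$

Both outputs are convex combinations of $u_2,\dots,u_{\ell+1}$, and $\Phi\ge0$. This proves (3.2). The case $k=\ell$ proves (3.3) for $x^+$.

Next, average (3.5) over $k$. Since $x^+$ is the arithmetic mean of $u_2,\dots,u_{\ell+1}$, Jensen's inequality, applied to both terms on the left, gives

$$\frac{\ell+1}2\,\Phi(\tilde x)\le\beta\big(d(w)^2-\|x^+-z\|_M^2\big)+\frac B\beta .$$

This implies (3.3) for $\tilde x$. It also implies (3.4), because $\|x^+-z\|_M^2\ge d(w)^2-2d(w)\|x^+-w\|_M$. ■

**Remark 3.1** *Estimate (3.4) involves the displacement of the mean $x^+$, whereas (3.5) involves $u_{k+1}$. Resetting the multiplier can move $u_{k+1}$ by a distance of order $1/\beta$, even when $w$ is optimal. The mean has a small error by (3.3), so the growth condition can confine it to a much smaller ball. This is the reason for averaging twice.*

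### 3.2 Convergence analysis

When (1.2) holds, we put

$$N_0=\max\Big\{\frac4\eta\Big(\frac K{\beta_0}+D\Big),\ 8\kappa,\ \frac{\eta^{1-1/q}}\kappa\Big\},\qquad \nu_j=4K\kappa\,(4K\varepsilon_j)^{\frac1q-1}.$$

For $N\ge N_0$, we have $4K\varepsilon_j\le\eta$ and $2N\nu_j\ge1$ for all $j\ge0$.

**Lemma 3.2** *Every point $x$ recorded with level $j$ satisfies*

$$d(x)\le D,\qquad \Phi(x)\le K\varepsilon_j+\frac4N\,d(x). \tag{3.6}$$

*If (1.2) holds and $N\ge N_0$, then*

$$\Phi(x)\le\begin{cases}\max\big\{2K\varepsilon_j,\ (8\kappa/N)^{q/(q-1)}\big\},&q>1,\\ 2K\varepsilon_j,&q=1.\end{cases} \tag{3.7}$$

**Proof.** The point $x$ is obtained from $x^0$ by a chain of stages with strictly increasing levels. By (3.2), a stage of level $i$ increases $d$ by at most $2^{-i}\sqrt B/\beta_0$. Summing these increments gives $d(x)\le D$.

For $j=0$, (3.3) gives $\Phi(w_0)\le K\varepsilon_0$. For $j\ge1$, the point $x$ is the output $\tilde x$ of an accepted stage started at some $w$. Since $\ell\le N$, (1.6) implies $d(w)\le d(x)+N\varepsilon_j$. Inserting (1.6) and $\beta=1/(\ell\varepsilon_j)$ into (3.4), we obtain

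$$\Phi(x)\le\frac4N\,d(w)+2B\varepsilon_j\le\frac4N\,d(x)+(2B+4)\varepsilon_j .$$

This proves (3.6).

If (1.2) holds and $N\ge N_0$, then (3.6) gives $\Phi(x)\le\eta$. By (2.3),

$$\Phi(x)\le K\varepsilon_j+\frac{4\kappa}N\Phi(x)^{1/q}.$$

For $q>1$, one of the two terms on the right is at least $\Phi(x)/2$, which yields (3.7). For $q=1$, use $4\kappa/N\le1/2$. ■

**Lemma 3.3** *Suppose that (1.2) holds and $N\ge N_0$. Consider a stage of level $j$ and length $\ell\le N$, started at a point $w$ with $\Phi(w)\le4K\varepsilon_j$.*

*(i) If $\ell\ge\nu_j$, then $\max\{\Phi(x^+),\Phi(\tilde x)\}\le K\varepsilon_j$.*

*(ii) If $X^*=\{x^*\}$ and $\ell^2\ge2N\nu_j$, then the stage is accepted.*

**Proof.** By (2.3), every $x$ with $\Phi(x)\le4K\varepsilon_j$ satisfies

$$d(x)\le\kappa(4K\varepsilon_j)^{1/q}=\nu_j\varepsilon_j. \tag{3.8}$$

Hence the right-hand side of (3.3) is at most $2(\nu_j^2/\ell^2+B)\varepsilon_j$. This proves (i).

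In case (ii), $\ell\le N$ implies $\ell\ge\ell^2/N\ge2\nu_j$, so (i) applies. By (3.8), the three points $w$, $x^+$ and $\tilde x$ lie within $M$-distance $\nu_j\varepsilon_j$ of the single point $x^*$. Their mutual distances are at most $2\nu_j\varepsilon_j\le\ell^2\varepsilon_j/N$, which is (1.6). ■

Thus $\nu_j$ iterations suffice to reach level $j$, and $\sqrt{2N\nu_j}$ iterations suffice to verify this. A verification of cost $N$ at each level would lose a factor $\ln N$. For $q>1$, the costs $\sqrt{2N\nu_j}$ instead form a geometric progression, which leads to the main theorem.

**Theorem 3.1** *Assume that $\mathcal L$ has a saddle point and that (1.5) holds. UAP-ALM performs at most $4N$ iterations of (1.3), and its output has the following properties.*

*(i) Without further assumptions, $d(x_{\rm out})\le D$ and*

$$\Phi(x_{\rm out})\le\frac{K/\beta_0+4D}N .$$

*(ii) If the solution is unique and (1.2) holds with $q>1$, then for $N\ge N_0$,*

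$$\Phi(x_{\rm out})\le\Big(\frac{8c_q^2K\kappa}N\Big)^{\frac q{q-1}},\qquad c_q=2+\frac2{1-2^{-(q-1)/(2q)}}. \tag{3.9}$$

*(iii) If the solution is unique and (1.2) holds with $q=1$, let $i$ be the least positive integer with $2^i\ge4K\kappa$. Then for $N\ge\max\{N_0,16^i\}$,*

$$\Phi(x_{\rm out})\le\frac{2K}{\beta_0N}\,2^{-N/4^i}.$$

*Each bound on $\Phi(x_{\rm out})$ also holds for $\mathcal L(x_{\rm out},\lambda^*)-\mathcal L(x^*,\lambda^*)$, for $|\theta(x_{\rm out})-\theta^*|$ and for $\|Ax_{\rm out}-b\|$.*

**Proof.** Assertion (i) follows from (3.6), and the last statement follows from (2.2).

For (ii), let $\mathcal R$ denote the right-hand side of (3.9). Note that $\mathcal R\ge(8\kappa/N)^{q/(q-1)}$. Let $J$ be the largest $j\ge1$ with $4K\varepsilon_j\ge\mathcal R$, and put $J=0$ if there is none. In both cases,

$$2K\varepsilon_J=4K\varepsilon_{J+1}<\mathcal R .$$

By (3.7), every recorded point of level at least $J$ has $\Phi\le\mathcal R$. It therefore suffices to show that level $J$ is recorded. This is clear for $J=0$, so let $J\ge1$.

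Put $\bar\ell_j=\sqrt{2N\nu_j}\ge1$. The definitions of $\nu_j$ and $J$ give

$$\bar\ell_{j+1}=2^{\frac{q-1}{2q}}\,\bar\ell_j,\qquad \bar\ell_J^{\,2}\le8NK\kappa\,\mathcal R^{\frac1q-1}=\frac{N^2}{c_q^2}. \tag{3.10}$$

Whenever step 2 works at a level $j\le J$, estimate (3.7) shows that

$$\Phi(w_{j-1})\le\max\{4K\varepsilon_j,\mathcal R\}=4K\varepsilon_j .$$

By Lemma 3.3(ii), a stage of this level can be rejected only if $\ell<\bar\ell_j$. The length starts at $1$ and is doubled only after a rejection. Consequently, $\ell\le2\bar\ell_j$ at every level $j\le J$.

Suppose that step 2 stops at a level $j\le J$ without having recorded $w_j$. Its rejected stages have lengths that are distinct powers of two below $\bar\ell_J$, so these lengths sum to at most $2\bar\ell_J$. Its accepted stages, together with the stage that it declined to run, include exactly one stage of each level $1,\dots,j$. By (3.10), the total length of all these stages is at most

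$$2\bar\ell_J+2\sum_{h=1}^J\bar\ell_h\le c_q\bar\ell_J\le N .$$

This contradicts the stopping rule. Hence $w_J$ is recorded, and (ii) follows.

For (iii), we have $\nu_j=4K\kappa\le2^i$ for all $j$. Also $i\le s$, so step 3 performs its $i$-th pass. That pass starts with $\Phi(w_0)\le K\varepsilon_0\le4K\varepsilon_1$. By Lemma 3.3(i) and induction, its untested stage of level $j$ returns a point with $\Phi\le K\varepsilon_j\le4K\varepsilon_{j+1}$.

The final stage of the pass has $\ell^2=4^sN\ge2N\nu_j$, because $4^s\ge2^{i+1}$. It is accepted by Lemma 3.3(ii). The output thus has level greater than $N/4^i$, and (3.7) completes the proof. ■

**Remark 3.2** *The budget need not be known in advance. Call UAP-ALM with $N=16,16^2,\dots$ and report the latest completed output. If this output has budget $N$, the total number of iterations satisfies $k\le4(16+16^2+\dots+16N)<69N$. Under the respective hypotheses of Theorem 3.1, the reported point then has error $\mathcal O(1/k)$, $\mathcal O(k^{-q/(q-1)})$ or $\mathcal O(e^{-ck})$ for some $c>0$. The dimensions $m$ and $n$ do not appear in the constants.*

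**Corollary 3.2** *If $\mathcal L$ has a saddle point and $\theta$ is strongly convex or $A$ is injective, the method of Remark 3.2 has the rate $\mathcal O(1/k^2)$. This includes every problem for which (1.4) holds with $t_k\to\infty$.*

**Proof.** The solution is unique, so Lemma 2.1(i)–(ii) and Theorem 3.1 apply. The last statement was shown after (1.4). ■

We next show that the exponent in (3.9) cannot be improved. A *linear-span method* starts from $0\in\mathbb R^m$ and $b\in\mathbb R^n$. It generates vectors by linear combinations, multiplications by $A$ and $A^\top$, and evaluations of $\nabla p$ and of $\mathbf{prox}_{\tau f}$ for any $\tau>0$. With a zero initial pair, UAP-ALM is such a method, and it uses one multiplication by $A^\top$ per iteration. The proof uses the classical chain construction, which underlies the convex and strongly convex lower bounds in [14].

**Theorem 3.2** *For every $q>1$ and $k\ge1$, there is an instance of (1.1) with the following properties.*

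*(i) It has $p=0$, $\|A\|\le2$, a unique solution with $\|x^*\|\le1$, and a multiplier with $\|\lambda^*\|\le1$. It satisfies (1.2) with $\mu=3^{-q}/q$ and every $\eta>0$.*

*(ii) Every $x$ generated by a linear-span method with at most $k$ multiplications by $A^\top$ satisfies $\|Ax-b\|\ge(k+1)^{-q/(q-1)}$.*

**Proof.** Let $m=n=k+1$ and $\delta=m^{-1/(q-1)}$, and let $e_1,\dots,e_m$ be the unit vectors. In this proof, subscripts denote coordinates. Define

$$f(x)=\frac1q\|x\|^q,\qquad (Ax)_1=x_1,\qquad (Ax)_i=x_i-x_{i-1}\ \ (i\ge2),\qquad b=\frac\delta{\sqrt m}\,e_1 .$$

Then $\|A\|\le2$. Also $\|A^{-1}\|\le m$, since $A^{-1}$ is the lower triangular matrix of ones. The only feasible point $x^*$ has all entries equal to $\delta/\sqrt m$, so $\|x^*\|=\delta\le1$. The multiplier $\lambda^*=-A^{-\top}\nabla f(x^*)$ has norm at most $m\delta^{q-1}=1$.

To verify (1.2), let $R=\|x-x^*\|$. If $R\le3\delta$, then

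$$\|Ax-b\|\ge R/m=R\delta^{q-1}\ge3^{1-q}R^q .$$

If $R>3\delta$, then $\|x\|\ge2R/3$ and $\|x^*\|\le R/3$, so $f(x)-f(x^*)\ge3^{-q}R^q/q$. This proves (i).

Let $V_h=\mathrm{span}\{e_1,\dots,e_h\}$. The map $\mathbf{prox}_{\tau f}$ sends each vector to a multiple of itself. Moreover, $b\in V_1$, $AV_h\subseteq V_{h+1}$ for $h<m$, and $A^\top V_h\subseteq V_h$. By induction, after $h\le k$ multiplications by $A^\top$, all primal vectors lie in $V_h$.

Thus $x_m=0$, and the entries of $Ax-b$ sum to $-\delta/\sqrt m$. The Cauchy–Schwarz inequality gives $\|Ax-b\|\ge\delta/m=m^{-q/(q-1)}$. ■

For fixed $q$, the parameters (1.5) can be chosen in common for these instances, and the constants of Theorem 3.1(ii) are then uniformly bounded. The upper and lower bounds therefore have the same order in $k$.

### 3.3 Adaptive parameters for nonunique solutions

Uniqueness was needed only for Lemma 3.3(ii). Without it, the iterates may drift along $X^*$, and verification need not be cheap. In that case we locate the penalty by bisection. This idea is borrowed from the stepsize search of Carmon and Hinder [6] for stochastic gradient descent.

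**Algorithm 3.1** *AP-ALM with bisection.* Set $v_0=x^0$. For $i=1,2,\dots$, put $T_i=\ln(i+1)$ and do the following.

1. Call $j\in\{1,\dots,i^2\}$ *good* if $S(v_{i-1},2^i,2^j\beta_0)$ returns $x^+$ with $2^j\beta_0\|x^+-v_{i-1}\|_M\le T_i$, and *bad* otherwise. Declare $0$ good and $i^2+1$ bad.
2. Find by bisection a good $j$ such that $j+1$ is bad.
3. Let $v_i$ be the point $\tilde x$ returned by $S(v_{i-1},2^i,2^j\beta_0)$.

The bisection keeps one good and one bad endpoint, so it needs no monotonicity. Round $i$ takes at most $1+\lceil\log_2(i^2+1)\rceil$ stages.

**Theorem 3.3** *Assume that $\mathcal L$ has a saddle point, that (1.5) holds, and that (1.2) holds with $q>1$. Let $v$ be the latest point $v_i$ available after a total of $k$ iterations of (1.3). Then, as $k\to\infty$,*

$$\Phi(v)=\mathcal O\bigg(\Big(\frac{(\ln\ln k)^2}k\Big)^{\frac q{q-1}}\bigg).$$

**Proof.** Write $d_i=d(v_i)$, and let $\beta=2^j\beta_0$ be the penalty selected in round $i$. By (3.2), $d_i\le d_{i-1}+\sqrt B/\beta_0$, so $d_i=\mathcal O(i)$. If $j\ge1$, then (3.4) gives

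$$\Phi(v_i)\le2^{-i}\Big(4T_id_{i-1}+\frac{2B}\beta\Big). \tag{3.11}$$

If $j=0$, then (3.3) applies with $\beta=\beta_0$. In both cases $\Phi(v_i)=\mathcal O(i^22^{-i})$, and (2.3) shows that $d_i\to0$.

Let $i$ be so large that $T_i\ge2\sqrt B$. If $j<i^2$, the stage with penalty $2\beta$ failed the test. By (3.2), its output satisfies $\|x^+-v_{i-1}\|_M\le2d_{i-1}+\sqrt B/(2\beta)$. Hence $T_i<4\beta d_{i-1}+\sqrt B$, and so

$$4\beta d_{i-1}>\sqrt B .$$

Since $d_{i-1}\to0$, this excludes $j=0$ for large $i$. It also gives $2B/\beta\le4T_id_{i-1}$. If instead $j=i^2$, then $1/\beta=2^{-i^2}/\beta_0$. By (3.11) and (2.3), for all large $i$,

$$\Phi(v_i)\le8\kappa T_i2^{-i}\,\Phi(v_{i-1})^{1/q}+\frac{2B}{\beta_0}2^{-i^2}.$$

Put $\sigma_i=(T_i2^{-i})^{q/(q-1)}$ and $\xi_i=\Phi(v_i)/\sigma_i$. We have $\sigma_{i-1}/\sigma_i\le2^{q/(q-1)}$ and $2^{-i^2}/\sigma_i\to0$. Therefore, for large $i$,

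$$\xi_i\le8\kappa\,2^{1/(q-1)}\xi_{i-1}^{1/q}+1 .$$

Because $q>1$, the sequence $\{\xi_i\}$ is bounded.

Finally, if $v=v_i$, then $2^i\le k\le C2^i\ln(i+2)$ for an absolute constant $C$. Thus $T_i2^{-i}=\mathcal O((\ln\ln k)^2/k)$, which proves the claim. ■

## 4 Applications in signal reconstruction

We apply the theorems to the reconstruction model of [3],

$$\min_{x\in\mathbb R^m}\ \theta(x)=\|x\|_1+\frac\zeta2\|x\|^2\qquad\text{s.t. }Ax=b, \tag{4.1}$$

where $\zeta\ge0$ and the constraint is consistent. A saddle point exists, and each proximal step is a soft thresholding. The rates below are theoretical; no numerical experiments are reported.

If $\zeta>0$, Corollary 3.2 gives the rate $\mathcal O(1/k^2)$ with no coupling between $\zeta$ and the penalty. Suppose next that $\zeta\ge0$ and that the directional derivative at a solution $x^*$ satisfies

$$\theta'(x^*;h)>0\qquad\text{for all }h\in\ker A\setminus\{0\}. \tag{4.2}$$

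By compactness and convexity, there is $c>0$ such that $\theta(x^*+h)-\theta^*\ge c\|h\|$ on $\ker A$. Lemma 2.1(iii) gives $q=1$, and the same algorithm converges linearly.

For basis pursuit ($\zeta=0$), the objective is piecewise linear, so (4.2) holds whenever the solution is unique. If this problem is underdetermined, (1.4) forces $\{t_k\}$ to be constant, and [3, Theorem 3.2] gives no rate.

For group-sparse or low-rank reconstruction, $\|x\|_1$ is replaced by a sum of Euclidean norms or by the nuclear norm. Lemma 2.1(iv) then provides some order $q$, but it does not identify it. If the solution is unique, UAP-ALM attains the rate of every order for which (1.2) holds, with the same parameters. Otherwise, Theorem 3.3 applies.

## 5 Concluding remarks

We have shown that the AP-ALM iteration, run in stages under the test (1.6), adapts to the growth of the problem. For a unique solution, it attains the optimal order $k^{-q/(q-1)}$ for every growth order $q>1$ and converges linearly for $q=1$, without knowing the order or the modulus. For general solution sets and $q>1$, we have proved the same order only up to a factor $(\ln\ln k)^2$ in the iteration count. Whether some such factor is necessary in that case remains open.

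## References

[1] B. Adcock, M. Colbrook, M. Neyra-Nesterenko, Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods, arXiv:2301.02268 (2023)

[2] D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program., 201, 133-184 (2023)

[3] J. Bai, Y. Chen, Y. Dai, Y. Liu, A double-accelerated proximal augmented Lagrangian method with applications in signal reconstruction, preprint

[4] J. Bochnak, M. Coste, M. Roy, Real Algebraic Geometry, Springer (1998)

[5] R. Boţ, E. Csetnek, D. Nguyen, Fast augmented Lagrangian method in the convex regime with convergence guarantees for the iterates, Math. Program., 200, 147-197 (2023)

[6] Y. Carmon, O. Hinder, Making SGD parameter-free, Conference on Learning Theory (2022)

[7] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vis., 40, 120-145 (2011)

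[8] B. He, F. Ma, X. Yuan, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, IMA J. Numer. Anal., 40, 1188-1216 (2020)

[9] X. He, N. Huang, Y. Xiao, Y. Fang, Convergence of iterates and improved rates for accelerated augmented Lagrangian methods for linearly constrained convex optimization, arXiv:2605.19467 (2026)

[10] M. Hestenes, Multiplier and gradient methods, J. Optim. Theory Appl., 4, 303-320 (1969)

[11] M. Ito, M. Fukuda, Nearly optimal first-order methods for convex optimization under gradient norm measure: An adaptive regularization approach, J. Optim. Theory Appl., 188, 770-804 (2021)

[12] L. Jiang, K. Tang, Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878 (2026)

[13] A. Nemirovskii, Y. Nesterov, Optimal methods of smooth convex minimization, USSR Comput. Math. Math. Phys., 25, 21-30 (1985)

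[14] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program., 185, 1-35 (2021)

[15] J. Renegar, B. Grimmer, A simple nearly optimal restart scheme for speeding up first-order methods, Found. Comput. Math., 22, 211-256 (2022)

[16] V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, SIAM J. Optim., 30, 262-289 (2020)

[17] S. Sabach, M. Teboulle, Faster Lagrangian-based methods in convex optimization, SIAM J. Optim., 32, 204-227 (2022)

[18] A. Sujanani, S. Ghadimi, H. Wolkowicz, Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods, arXiv:2608.03170 (2026)

[19] Y. Xu, Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming, SIAM J. Optim., 27, 1459-1484 (2017)

[20] Y. Xu, M. Liu, Q. Lin, T. Yang, ADMM without a fixed penalty parameter: Faster convergence with new adaptive penalization, Adv. Neural Inf. Process. Syst., 30, 1267-1277 (2017)

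[21] B. Zhang, H. Song, X. Pang, Y. Yang, A Lagrangian framework with faster ergodic and nonergodic convergence rates for convex optimization, arXiv:2612.04964 (2026)
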